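# The Limits of Super-Level-Set Regression: Minimax Rates for Learning a Parametric Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Super-level-set regression builds a prediction region $\{y:G(x,y)\le q(x)\}$ from a frontier function $G$ and a conditional quantile $q$, without estimating a conditional density. We ask how well $G$ can be learned from $n$ observations. We assume that a known smooth finite-dimensional family contains the optimal frontier, that a curvature condition holds, and that the covariate density on $[0,1]^p$ is bounded above and below. Each frontier is evaluated at its exact conditional quantile, so calibration costs nothing. The unknown quantile nevertheless limits the rate.

With Lipschitz regularity in the response and $q$ of Sobolev smoothness $s$, the minimax excess volume has order $n^{-2/3}+(n\log n)^{-2s/(2s+p)}$. With regularity $\beta\ge1$, and $q$ within $L^2$ distance $\eta\le 1$ of the piecewise polynomials of fixed degree on a grid of $k\asymp n^\kappa$ cells, $0\le\kappa<1$, the order is $n^{-2\beta/(2\beta+1)}+(k/(n\log n))^\beta+\eta^2$. The upper bounds hold for every such family. The matching lower bounds hold already for balls with one unknown center, in every dimension and against all estimators.

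## 1 Introduction

The smallest region with a given conditional coverage is a super-level set of the conditional density. Braun, Jordan and Bach (2026) proposed to learn this region directly. Their *super-level-set regression* (SLS) searches for a frontier function $G$ that minimizes
$$J(G)=\mathbb E_X\big[\operatorname{Vol}\{y:G(X,y)\le q_G(X)\}\big],$$
where $q_G(x)$ is the conditional $\tau$-quantile of $G(X,Y)$. An auxiliary model tracks this quantile, and the frontier is trained on the observations in a shrinking window around it. They prove that the population window objective converges to $J$. That result uses exact conditional quantiles and gives no rate in the sample size.

In this work, we study how strong a finite-sample version can be. We consider a setting favorable to SLS: the optimal frontier is known up to finitely many parameters, while the density may depend irregularly on $x$. Since $J$ recalibrates every frontier exactly, one might hope that errors in the auxiliary model average out, or can be made second order by debiasing.

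For Lipschitz densities, no method achieves this. Suppose that all the optimal regions are balls with a common center, and that their squared radius has smoothness $s<p$. The best possible excess volume has order $(n\log n)^{-2s/(2s+p)}$. Apart from the logarithm, this is the usual squared error for estimating the entire radius function.

**Summary of contributions.** Under Assumption 3.1 below:

- We determine the minimax excess volume in terms of the size and accuracy of a piecewise polynomial quantile model. This covers every response smoothness $\beta\ge1$ and every polynomial model size below $n$ (Theorem 3.2).
- For $\beta=1$, we determine the rate over Sobolev classes of every order, including the logarithm. For $\beta>1$, we give bounds that match when $s\ge\beta p/(2\beta-1)$ (Theorem 3.3).
- We obtain the upper bounds by replacing the shrinking window with a signed, deconvolved window (Section 3.1).
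- We obtain the lower bounds from distributions with uniform covariates whose optimal regions are exactly concentric balls (Section 4).

## 2 Related work

**Highest density regions.** Rates for level sets go back to Polonik (1995) and Tsybakov (1997), and for conditional regions to Lei and Wasserman (2014). The closest recent work is Ohn (2026). For a $d$-dimensional response with density jointly $\beta$-Hölder in $(x,y)$, Ohn obtains the excess-mass rate $n^{-2\beta/(2\beta+p+d)}$ up to logarithms, and a regression rate for the coverage error. Those lower bounds come from an unknown nonparametric shape and from imperfect calibration. Our problem has neither difficulty. Without covariates, the cube-root behavior of the center of the shortest interval is classical (Kim and Pollard, 1990), and our first term is its counterpart.

**Nuisance functions.** Leqi and Kennedy (2021) debias estimators of an average conditional median. We study the minimizer of such an average over frontiers. Mixture lower bounds for nuisance problems are developed by Robins et al. (2009) and Balakrishnan et al. (2023). Our approximation term uses their random-sign technique. Terms of the form $(\text{dimension}/n)^\beta$ also arise for smooth functionals in Gaussian models (Koltchinskii and Zhilova, 2021).

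**Nonsmooth functionals and deconvolution.** The effective sample size $n\log n$ is familiar from estimating an $L^1$ norm (Lepski et al., 1999; Cai and Low, 2011; Han et al., 2020). From that literature we borrow the principle of estimating an analytic approximation without bias. Our Fourier arguments are related to deconvolution (Stefanski and Carroll, 1990; Fan, 1991). An additional obstacle here is that the perturbations of $q$ overlap, so the mixtures do not factor over cells. Overlap can be avoided by letting the covariate density vanish between cells, as in Kennedy et al. (2024). We keep a uniform design by assigning different frequencies to nearby cells.

## 3 Minimax rates for super-level-set regression

We observe $n$ independent copies of $(X,Y)\in[0,1]^p\times\mathbb R^d$, where $Y$ has a conditional density given $X$. Fix $\tau\in(0,1)$. Let $J^*$ be the expected volume of the smallest region with conditional coverage $\tau$. For a class $\mathcal P$ of distributions, define
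$$\mathcal R_n(\mathcal P)=\inf_{\widehat G}\ \sup_{P\in\mathcal P}\ \mathbb E\big[J(\widehat G)-J^*\big].$$
The infimum is over all data-dependent measurable frontiers, including flows and negated density estimates.

Fix $\beta\ge1$, $L\ge1$, a closed ball $\Theta\subset\mathbb R^r$, and compact intervals $I_0\subset\operatorname{int}I$. Let $(G_\theta)_{\theta\in\Theta}$ be a known family, continuously differentiable in $\theta$, with $|\nabla_\theta G_\theta|\le L$ wherever $G_\theta\in I$. We require
$$\operatorname{Vol}\{y:G_\theta(x,y)\le t\}=v(t),\qquad t\in I,$$
for an $L$-Lipschitz function $v$. The flow-based Mahalanobis frontiers of Braun et al. satisfy this with $v(t)\propto t^{d/2}$ when their shape matrix has determinant one.

Write $F_\theta(t\mid x)=\mathbb P(G_\theta(X,Y)\le t\mid X=x)$ and $q_\theta=q_{G_\theta}$. The norm $C^\beta$ bounds the derivatives up to order $\lceil\beta\rceil-1$ and the $(\beta+1-\lceil\beta\rceil)$-Hölder constants of the highest ones. In particular, $C^1$ means Lipschitz.

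**Assumption 3.1.** There is $\theta^*\in\operatorname{int}\Theta$ such that, with $q=q_{\theta^*}$, the following hold for all $x$ and $\theta$.

1. **Design:** $X$ has a density with values in $[1/L,L]$.
2. **Realizability:** $\{y:G_{\theta^*}(x,y)\le q(x)\}$ has the least volume among sets of conditional probability at least $\tau$.
3. **Regularity in the response:** $(\theta,t)\mapsto F_\theta(t\mid x)$ has $C^{\beta+1}$ norm at most $L$ on $\Theta\times I$. On this set $\partial_tF_\theta\ge1/L$, and $q_\theta(x)\in I_0$.
4. **Curvature:** $-\langle\nabla_\theta F_\theta(q(x)\mid x),\theta-\theta^*\rangle$ is nonnegative, and its mean over $X$ is at least $|\theta-\theta^*|^2/L$.

For balls, the smoothness in condition 3 follows if the density is $C^\beta$ in $y$. No continuity in $x$ is assumed.

Fix an integer $m\ge0$ and divide $[0,1]^p$ into $k=\ell^p$ equal cubes, called cells. Let $\mathcal P_{k,\eta}$ contain the distributions satisfying Assumption 3.1 whose threshold $q$ is within $L^2$ distance $\eta$ of a function that, on each cell, is a polynomial of degree at most $m$ in each variable. Let $\mathcal P^s$ contain those with Sobolev norm $\|q\|_{H^s}\le L$.

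The *spherical model* is the family $G_\theta(x,y)=|y-\theta|^2$, with $\Theta,I_0,I$ as in Section 4 and $L$ sufficiently large. It is defined for all $p,d\ge1$ and $\tau\in(0,1)$. Throughout, $n$ is sufficiently large, and implied constants do not depend on $n$, $k$ or $\eta$.

**Theorem 3.2 (The cost of the quantile model).** *Fix $a\in(0,1)$ and put $k_n=n^{(2\beta-1)/(2\beta+1)}$. Suppose that $0\le\eta\le1$, and that either $k\le k_n/a$ or $n^ak_n\le k\le n^{1-a}$. Then*
$$\mathcal R_n(\mathcal P_{k,\eta})\lesssim n^{-\frac{2\beta}{2\beta+1}}+\Big(\frac{k}{n\log n}\Big)^{\beta}+\eta^2,$$
*and an estimator of the form $G_{\hat\theta}$ attains this bound. In the spherical model, the reverse inequality holds, even if $X$ is known to be uniform.*

**Theorem 3.3 (Smooth thresholds).** *For every $s>0$,*
$$\mathcal R_n(\mathcal P^s)\lesssim n^{-\frac{2\beta}{2\beta+1}}+(n\log n)^{-\frac{2\beta s}{2s+\beta p}}.$$
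*In the spherical model, even with uniform $X$,*
$$\mathcal R_n(\mathcal P^s)\gtrsim n^{-\frac{2\beta}{2\beta+1}}+(n\log n)^{-\frac{2\beta s}{2s+p}}.$$
*For $\beta=1$, both bounds equal $n^{-2/3}+(n\log n)^{-2s/(2s+p)}$.*

All proofs are in Appendix A.

**Remark 3.4.** If $q$ is revealed to the learner, the rate in the spherical model is $n^{-2\beta/(2\beta+1)}$. The other terms are therefore entirely due to the unknown threshold. Taking $\eta$ constant also shows that Assumption 3.1 alone does not allow uniform consistency, even for one scalar parameter. The impossibility result of Barber et al. (2021) concerns coverage, whereas here coverage is exact.

### 3.1 Learning strategy

The SLS gradient averages $\nabla_\theta G_\theta$ over a window around a fitted quantile. With $N$ observations per cell, that quantile has noise of order $N^{-1/2}$. We construct a random window whose expectation has a prescribed width $b$, which may be smaller than this noise.

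**Quantile equations.** Put $T=6r+11$ and $N=n/(4Tk)$. Let $\Pi,\Pi'$ be independent Poisson processes with intensity $NkP$. Fix $\theta$ and a cell $Q$. Let $\mu_Q$ be the restriction of $kP$ to $\{X\in Q\}$, and let $\Pi_Q,\Pi'_Q$ be the corresponding restrictions of the processes.

Rescale $Q$ to the unit cube. Let $\varphi(x)\in\mathbb R^D$ list the $D=(m+1)^p$ monomials in the rescaled coordinates, with $\varphi_1=1$. For a candidate threshold $\omega\cdot\varphi$, the gradient of the pinball loss and its integral are
$$\psi_\omega(x,y)=\varphi(x)\big(\mathbf 1\{G_\theta(x,y)\le\omega\cdot\varphi(x)\}-\tau\big),\qquad \Psi(\omega)=\int\psi_\omega\,d\mu_Q.$$

**The deconvolved window.** Let $\hat K$ be real, even, smooth, compactly supported, and equal to $(2\pi)^{-D}$ near zero. Then $K(u)=\int\hat K(\xi)e^{i\xi\cdot u}d\xi$ is a Schwartz function with integral one and vanishing higher moments. Define the real statistic
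$$U(\omega)=b^{-D}\int\hat K(\xi)\prod_{z\in\Pi_Q}\Big(1+\frac{i\,\xi\cdot\psi_\omega(z)}{Nb}\Big)\,d\xi.$$
We will see that it is exactly unbiased for $b^{-D}K(\Psi(\omega)/b)$.

Let $\Omega=\{\omega:\omega\cdot\varphi(x)\in I\text{ for all }x\in Q\}$, a compact convex set. Choose a smooth $\chi$ with values in $[0,1]$ and support in $\operatorname{int}\Omega$. We require $\chi(\omega)=1$ whenever $\omega\cdot\varphi$ stays in a fixed small neighborhood of $I_0$. The window is
$$W(x,t)=\int(\chi U)\Big(t-\sum_{j\ge2}\omega_j\varphi_j(x),\,\omega_2,\dots,\omega_D\Big)\,d\omega_2\cdots d\omega_D,$$
with no integration when $D=1$. The resulting gradient is
$$Z(\theta)=\frac1k\sum_QZ_Q(\theta),\qquad Z_Q(\theta)=\frac1N\sum_{(x,y)\in\Pi'_Q}W\big(x,G_\theta(x,y)\big)\,\nabla_\theta G_\theta(x,y).$$

**Algorithm 1 (SLS with a deconvolved window).** The grid, the bandwidth $b$, a constant $\rho_0$ and the pilot are specified in Appendix A.3. Put $\delta=b^\beta+\eta$.

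1. Compute a pilot $\tilde\theta$ by minimizing an average of local empirical quantiles.
2. Cut off $2T$ disjoint batches with independent $\operatorname{Poisson}(n/(4T))$ sizes. If the sample is too short, return $\tilde\theta$.
3. From the $T$ pairs of batches, compute copies $Z_1,\dots,Z_T$ of $Z$.
4. Fix a maximal $\delta$-separated subset of $\Theta$. Among its points within $\rho_0/2$ of $\tilde\theta$, return a minimizer $\hat\theta$ of $\operatorname{median}_j|Z_j(\theta)|$.

## 4 Examples of hard distributions

Fix a smooth, positive, strictly radially decreasing density $f_0$ with bounded derivatives that gives mass $\tau$ to the unit ball. We require, for some $\gamma>0$ and a small $\varepsilon_0>0$,
$$f_0(y)=\gamma_0-\gamma|y|^2\quad\text{on the shell}\quad\mathcal S=\{y:\ \big||y|^2-1\big|\le4\varepsilon_0\}.$$
To obtain one, give $(1-|y|^2)_+$ a small smooth tail, normalize, and dilate.

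Take $I_0=[1-\varepsilon_0,1+\varepsilon_0]$ and $I=[1-2\varepsilon_0,1+2\varepsilon_0]$. Let $\Theta$ be a small ball about zero, so that two properties hold for all $\theta\in\Theta$. The spheres $|y-\theta|^2=t$, $t\in I$, lie in $\mathcal S$, and the $\tau$-quantile of $|Y-\theta|^2$ under $f_0$ is within $\varepsilon_0/2$ of one.

We also fix a smooth, radial, compactly supported $f_1$ that vanishes on $\mathcal S$. It has integral $1$ inside the unit ball and $-1$ outside. Adding a multiple of $f_1$ adjusts coverage without changing the density on the shell.

**Lemma 4.1 (Admissible densities).** *There is $c_0>0$ with the following property. Let $f=f_0+\alpha f_1+g$, where $g$ is smooth, supported in $\mathcal S$, and has integral zero. Let $\mathcal A=\{|y-\theta^*|^2\le q\}$, and suppose that $|\alpha|,\|g\|_{C^\beta},|\theta^*|,|q-1|\le c_0$. If $f$ is constant on $\partial\mathcal A$ and $\int_{\mathcal A}f=\tau$, then $f$ is a density satisfying conditions 2–4 of Assumption 3.1, with the curvature bound holding pointwise. Moreover,*
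$$\int_Ef\ge\tau\quad\Longrightarrow\quad\operatorname{Vol}(E)-\operatorname{Vol}(\mathcal A)\gtrsim\min\{\operatorname{Vol}(E\triangle\mathcal A),1\}^2.\tag{1}$$

We call such an $f$ *admissible* for $\mathcal A$. The next lemma reduces all our lower bounds to hiding one sign.

**Lemma 4.2 (Reduction to a sign).** *Let $X$ be uniform. For each $\sigma\in\{\pm1\}$, take a prior under which the conditional density at every $x$ is admissible for $\mathcal A_\sigma(x)=\{|y-\sigma\delta e_1|^2\le q(x)\}$. Suppose that, for every $x$, the two marginal laws of $(\text{sample},q(x))$ are within total variation distance $1/2$. Then every frontier estimator has expected excess volume $\gtrsim\delta^2$ under one of the priors.*

### 4.1 Moving the center with a ripple

Let $\vartheta$ be a smooth cutoff, supported in $[-3,3]$ and equal to one on $[-2,2]$. Take a small $b>0$, a width $h\in\{b,\sqrt b\}$, and a frequency $\nu$ in a fixed bounded subset of $[1,\infty)$. Put $\delta=c_1b^\beta$ for a small constant $c_1$. For $|u-1|\le h$, define
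$$g_{\nu,u}(y)=2\gamma\delta\,y_1\,\vartheta\Big(\frac{|y|^2-1}{h}\Big)\,\frac{\cos\big(\nu(|y|^2-u)/b\big)}{\cos(2\nu\delta y_1/b)}.\tag{2}$$

**Lemma 4.3.** *For small $b$ and $c_1$, there is a real function $\alpha_\nu$ such that, for both signs $\sigma$,*
$$f_{\sigma,\nu,u}=f_0+\alpha_\nu(u)f_1+\sigma g_{\nu,u}$$
*is admissible for $\{|y-\sigma\delta e_1|^2\le u+\delta^2\}$. The function $\alpha_\nu$ extends holomorphically to the disc $|u-1|\le1/4$, where $|\alpha_\nu'(u)|\lesssim1$ and $|\alpha_\nu(u)|\lesssim|u-1|+\delta$.*

Shifting $u$ by half a wavelength reverses the ripple. Intuitively, observing the ripple therefore reveals $\sigma$ only if the threshold can be resolved at scale $b$.

### 4.2 Hiding the phase

Let $(B_j)$ be the tensor-product cardinal B-splines of degree $m$ on the grid. They are nonnegative and sum to one, and each is supported on a cube with $m+1$ cells per side. Set
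$$u(x)=1+b\sum_j\Lambda_jB_j(x),\qquad b^2=\frac{c_2k}{n\log n},\qquad h=\sqrt b.\tag{3}$$
Under the sign $\sigma$, the conditional density at $x\in Q$ is $f_{\sigma,\nu_Q,u(x)}$. The threshold $q=u+\delta^2$ is exactly a spline.

**Proposition 4.4.** *Let $k\le n^{1-a}$ and let $X$ be uniform. There are bounded frequencies $\nu_Q$, and a prior with independent $\Lambda_j\in[-b^{-1/2},b^{-1/2}]$ satisfying $\mathbb E\Lambda_j^2\lesssim1$, with the following property. For all sufficiently small $c_1,c_2>0$, the total variation distance between the laws of $(\text{sample},q(x))$ under $\sigma=\pm1$ tends to zero, uniformly in $x$.*

Together with Lemma 4.2, this gives the middle term of Theorem 3.2.

## 5 Conclusion

When a smooth parametric family contains the optimal frontier and is curved there, that frontier can be learned with no smoothness of the density in $x$. The complexity of the conditional quantile still limits the rate, and Theorem 3.2 measures by how much.

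For Sobolev thresholds with $\beta>1$ and $s<\beta p/(2\beta-1)$, our bounds do not match, and we leave the exact rate open. Our estimator uses the parameters of the class and a search exponential in $r$. We make no claim about adaptation, computational efficiency, or the rate of the original SLS algorithm.

## References

- Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). The limits of distribution-free conditional predictive inference. *Inf. Inference* 10.
- Braun, S., Jordan, M. I. and Bach, F. (2026). Super-level-set regression: Conditional quantiles via volume minimization. arXiv:2605.06210.
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
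- Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.
- Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* 177.
- Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.
- Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.
- Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. Henri Poincaré Probab. Stat.* 57.
- Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *J. R. Stat. Soc. B* 76.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
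- Leqi, L. and Kennedy, E. H. (2021). Median optimal treatment regimes. arXiv:2103.01802.
- Ohn, I. (2026). Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909.
- Polonik, W. (1995). Measuring mass concentrations and estimating density contour clusters: An excess mass approach. *Ann. Statist.* 23.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21.
- Tsybakov, A. B. (1997). On nonparametric estimation of density level sets. *Ann. Statist.* 25.

## Appendix A: Proofs

### A.1 The hard distributions

**Proof of Lemma 4.1.** For small $c_0$ we have $f\ge f_0/2$, so $f$ is a density. Let $\lambda$ be its value on $\partial\mathcal A$. On $\mathcal S$, the radial derivative of $f$ is at most a negative constant. Every ray from zero meets $\partial\mathcal A$ once, near the unit sphere. Off the shell, $f-\lambda$ is bounded away from zero, positive inside and negative outside. Hence $\{f\ge\lambda\}=\mathcal A$, and $\operatorname{Vol}\{|f-\lambda|\le z\}\lesssim z$ for small $z$.

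If $E$ has finite volume and $\int_Ef\ge\tau$, the excess-mass identity gives
$$\lambda\big(\operatorname{Vol}(E)-\operatorname{Vol}(\mathcal A)\big)\ge\int_{\mathcal A}(f-\lambda)-\int_E(f-\lambda)=\int_{E\triangle\mathcal A}|f-\lambda|.$$
The last integral is at least $z(\operatorname{Vol}(E\triangle\mathcal A)-Cz)$. Taking $z$ to be a small multiple of $\min\{\operatorname{Vol}(E\triangle\mathcal A),1\}$ proves (1) and realizability.

Let $d\zeta$ be surface measure on the unit sphere, or counting measure if $d=1$. Then
$$\partial_tF_\theta(t)=\tfrac12t^{d/2-1}\!\int f(\theta+\sqrt t\,\zeta)\,d\zeta,\qquad\nabla_\theta F_\theta(t)=t^{(d-1)/2}\!\int\zeta f(\theta+\sqrt t\,\zeta)\,d\zeta.$$
Both are bounded in $C^\beta$, and the first is bounded below. The quantiles differ from those under $f_0$ by $O(c_0)$, so they lie in $I_0$.

Finally, $f_0$ contributes $-c(t)\theta$ to $\nabla_\theta F_\theta(t)$, with $c(t)\gtrsim1$. The function $f_1$ contributes nothing, and the contribution of $g$ is $O(c_0)$-Lipschitz in $\theta$. The gradient vanishes at $(\theta^*,q)$ because $f$ is constant on $\partial\mathcal A$. This proves the curvature bound. ∎

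**Proof of Lemma 4.2.** Fix $x$ and put
$$d_\sigma=\inf_t\operatorname{Vol}\big(\{\widehat G(x,\cdot)\le t\}\triangle\mathcal A_\sigma(x)\big).$$
Both quantities are functions of the sample and $q(x)$. If $E\subset E'$, then
$$\mathcal A_+\setminus\mathcal A_-\subset(\mathcal A_+\setminus E)\cup(E'\setminus\mathcal A_-),$$
and the same holds with the signs exchanged. Sublevel sets are nested, so $d_++d_-\ge\operatorname{Vol}(\mathcal A_+\setminus\mathcal A_-)\gtrsim\delta$. Integrating against the common part of the two laws gives $\sum_\sigma\mathbb E_\sigma\min\{d_\sigma,1\}^2\gtrsim\delta^2$. Apply (1) to the exactly calibrated sublevel set and integrate over $x$. ∎

**Proof of Lemma 4.3.** The ripple is odd in $y_1$, so it has integral zero. Its derivatives of order $j$ are $O(\delta b^{-j})$, which gives $\|g_{\nu,u}\|_{C^\beta}\lesssim c_1$.

The boundary of the ball $\mathcal A_\sigma$ in the statement has equation $|y|^2-u=2\sigma\delta y_1$. There the cutoff and the ratio of cosines in (2) both equal one. Thus $f_0+\sigma g_{\nu,u}=\gamma_0-\gamma u$ on the boundary. Define
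$$\alpha_\nu(u)=\tau-\int_{\mathcal A_+}(f_0+g_{\nu,u}).$$
By reflection in $y_1$, this makes the mass of $\mathcal A_\sigma$ equal to $\tau$ for both signs.

For $z\in[0,1]$ and a unit vector $\zeta$, put $R_z=z\delta\zeta_1+(u+z^2\delta^2\zeta_1^2)^{1/2}$. Then $R_z^2-u=2z\delta\zeta_1R_z$, so $R_z\zeta$ moves from the sphere $|y|^2=u$ to $\partial\mathcal A_+$. By oddness and polar coordinates,
$$\tau-\alpha_\nu(u)=\int_{|y|^2\le u}f_0+\int\!\!\int_0^1\Big[\gamma_0-\gamma R_z^2+2\gamma\delta\zeta_1R_z\frac{\cos(2\nu\delta z\zeta_1R_z/b)}{\cos(2\nu\delta\zeta_1R_z/b)}\Big]R_z^{d-1}\,\partial_zR_z\,dz\,d\zeta.$$
The first term equals $\tau+c_d\int_1^u(\gamma_0-\gamma t)t^{d/2-1}dt$ for a constant $c_d$. Since $\nu\delta/b\lesssim c_1$ is small, both terms extend to uniformly bounded holomorphic functions on $|u-1|\le1/2$. The second is $O(\delta)$, because $\partial_zR_z=O(\delta)$. Cauchy's estimate gives the stated bounds, and Lemma 4.1 applies. ∎

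**Proof of Proposition 4.4.** In this proof, put $N=n/k\ge n^a$ and $M=\lceil16/a\rceil$. Then $Nb^2=c_2/\log n\le 1$ and $b\le n^{-a/2}$.

*Step 1: frequencies and prior.* Measure the distance between cells by the maximum difference of their grid indices. Color the cells by their indices modulo $(M+1)m+1$, and number the colors $0,1,\dots$. Set $\nu_Q=(M+1)^{\operatorname{color}(Q)}$.

Let $\mathcal J_R(Q)$ index the splines that do not vanish identically on the cells within distance $R$ of $Q$. Write $\mathcal J(Q)=\mathcal J_{Mm}(Q)$, and choose a constant $\kappa_0>0$ with $2\kappa_0|\mathcal J(Q)|\le1$ for all $Q$.

Take the Fourier transform of a nonzero real even smooth function supported in $[-\kappa_0/2,\kappa_0/2]$. Its normalized square is a probability density $\pi$. This density is entire, and integration by parts gives, for every $A$,
$$|\pi(\lambda+iw)|\le C_A\,e^{\kappa_0|w|}(1+|\lambda|)^{-A}.\tag{4}$$
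Draw the $\Lambda_j$ independently from $\pi$ conditioned on $|\lambda|\le b^{-1/2}$. The conditioning event has probability at least $1/2$. Hence $\mathbb E\Lambda_j^2\lesssim1$, and also $|u-1|\le\sqrt b$.

*Step 2: changing one cell.* With probability tending to one, every cell contains at most $2N$ covariates. Condition on such covariates. We allow a separate sign in each cell and change the signs one at a time. Steps 2–4 prove the following claim.

> Conditionally on $(\Lambda_j)_{j\notin\mathcal J(Q)}$, changing the sign in $Q$ changes the law of the responses by $O(n^{-2})$ in total variation.

Responses in cells farther than $(M+1)m$ from $Q$ factor out of both laws. Let $\mathcal I$ index the remaining $O(N)$ responses. Given $\Lambda$, response $l$ has density $\bar f_l+\sigma_lg_l$, where
$$\bar f_l=f_0+\alpha_{\nu_l}(u(X_l))f_1,\qquad g_l=g_{\nu_l,u(X_l)},$$
and $\sigma_l,\nu_l$ are the sign and frequency of its cell. Their joint density is
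$$\sum_{S\subset\mathcal I}\ \prod_{l\in S}\sigma_lg_l\prod_{l\in\mathcal I\setminus S}\bar f_l.\tag{5}$$

We have $\int g_l=0$ and $\int g_l^2/\bar f_l\lesssim\delta^2\sqrt b\lesssim\sqrt b/N$. The functions $\prod_{l\in S}g_l/\bar f_l$ are orthogonal under the density $\prod_l\bar f_l$. By Cauchy–Schwarz, the part of (5) with $|S|>M$ therefore has $L^1$ norm at most
$$\Big(\sum_{j>M}(C\sqrt b)^j\Big)^{1/2}\lesssim b^{M/4}\le n^{-2}.$$
This holds for every $\Lambda$ and every assignment of signs.

A remaining term changes only if $S$ contains an odd number of observations from $Q$. Expand each cosine involving $u$ into two exponentials. Those terms then produce $O(n^M)$ expressions of the form
$$\Phi\big((y_l)_{l\in S}\big)\,e^{i\xi\cdot\Lambda}\prod_{l\in\mathcal I\setminus S}\bar f_l,\qquad\xi_j=\sum_{l\in S}\epsilon_l\nu_lB_j(X_l),\quad\epsilon_l\in\{\pm1\}.\tag{6}$$
Here $\Phi$ does not depend on $\Lambda$, and $\|\Phi\|_1\le1$. It suffices to show that the conditional mean of each expression has $L^1$ norm $O(n^{-M-2})$.

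*Step 3: some frequency is large.* Since $|S|\le M$, there is $R\in\{0,m,\dots,Mm\}$ such that no $X_l$ with $l\in S$ lies in a cell whose distance from $Q$ belongs to $(R,R+m]$. The function $\sum_{j\in\mathcal J_R(Q)}B_j$ equals one on cells within distance $R$, and zero on cells beyond distance $R+m$. Consequently,
$$\sum_{j\in\mathcal J_R(Q)}\xi_j=\sum_cn_c(M+1)^c$$
for integers $|n_c|\le M$.

No other cell within distance $R$ has the color of $Q$, so the coefficient of that color is odd. Thus some coefficient is nonzero, and the first nonzero one is not divisible by $M+1$. The sum is therefore a nonzero integer. It follows that $|\xi_j|\ge2\kappa_0$ for some $j\in\mathcal J(Q)$.

*Step 4: shifting the contour.* Fix all coefficients except this $\Lambda_j$, and put $w_0=2(M+2)\kappa_0^{-1}\log n$. For fixed responses, (6) is holomorphic in $\Lambda_j=\lambda+iw$ on the rectangle $|\lambda|\le b^{-1/2}$, $|w|\le w_0$, by Lemma 4.3.

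On this rectangle, $\operatorname{Re}\bar f_l$ is a probability density bounded below by $f_0/2$, and $|\operatorname{Im}\bar f_l|\lesssim b|w||f_1|$. Therefore
$$\int|\bar f_l|\le\int\Big(\operatorname{Re}\bar f_l+\frac{(\operatorname{Im}\bar f_l)^2}{2\operatorname{Re}\bar f_l}\Big)\le1+Cb^2w^2.$$
For small $c_2$, the product in (6) thus has $L^1$ norm at most $e^{C'Nb^2w^2}\le e^{\kappa_0|w|/2}$.

In the integral against $\pi$, move the contour to height $w_0\operatorname{sign}\xi_j$. Along the new path, $|e^{i\xi_j\Lambda_j}|\le e^{-2\kappa_0|w|}$. By (4), the horizontal side contributes $O(e^{-\kappa_0w_0/2})=O(n^{-M-2})$ in $L^1$. The vertical sides contribute $O(C_Ab^{A/2})$, which is $O(n^{-M-2})$ for large $A$. This proves the claim.

*Step 5: summing the changes.* Reveal the coefficients with $B_j(x)\ne0$, which determine $q(x)$. For all but $O(1)$ cells, none of their indices belongs to $\mathcal J(Q)$. For these cells the claim also bounds the change in the joint law of the responses and the revealed coefficients.

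For an exceptional cell, condition on all of $\Lambda$. Changing its sign affects at most $2N$ responses, each by $O(\sqrt b/N)$ in chi-squared divergence. The cost in total variation is $O(b^{1/4})$. The total over all cells is $O(kn^{-2}+b^{1/4})=o(1)$. ∎

### A.2 The lower bound in Theorem 3.2

We apply Lemma 4.2 once for each term.

*First term.* Use $f_{\sigma,1,1}$ at every $x$, with $h=b=n^{-1/(2\beta+1)}$. The chi-squared divergence per observation is $O(\delta^2b)=O(c_1^2/n)$. For small $c_1$, the risk is therefore $\gtrsim n^{-2\beta/(2\beta+1)}$. Both hypotheses have the same constant threshold, so this also proves the lower bound in Remark 3.4.

*Second term.* If $k\le k_n/a$, this term is dominated by the first. Otherwise, Proposition 4.4 gives risk $\gtrsim\delta^2\asymp(k/(n\log n))^\beta$.

*Third term.* The classes increase with $\eta$, so we may assume that $\eta$ is positive and below a small constant. Put $\delta=c_1\eta$ and $\theta^*=\sigma\delta e_1$. For $\epsilon\in\{\pm1\}$, define
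$$g_{\sigma,\epsilon}(y)=2\gamma c_1\sigma\epsilon\,(y_1-\sigma\delta)\big(|y-\theta^*|^2-1\big)\,\vartheta\Big(\frac{|y-\theta^*|^2-1}{\varepsilon_0}\Big).$$
This function has $C^\beta$ norm $O(c_1)$ and integral zero on every ball centered at $\theta^*$. On the sphere $|y-\theta^*|^2=1+\epsilon\eta$, it equals $2\gamma\sigma\delta(y_1-\sigma\delta)$. Hence $f_0+g_{\sigma,\epsilon}$ is constant there.

Adding $\alpha_\epsilon f_1$ gives the enclosed ball mass $\tau$, for some $\alpha_\epsilon=O(\eta)$ that does not depend on $\sigma$. The resulting density is admissible. Its average over $\epsilon$ does not depend on $\sigma$.

Choose $\epsilon$ independently and uniformly on $n^3$ pieces of $[0,1]^p$ of equal volume. The threshold stays within $\eta$ of a constant. With probability $1-O(1/n)$, the points $x,X_1,\dots,X_n$ lie in distinct pieces, and on this event the two laws in Lemma 4.2 coincide. The risk is $\gtrsim\eta^2$. ∎

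### A.3 The upper bound in Theorem 3.2

Write $\rho=|\theta-\theta^*|$. Since $\theta^*$ is interior, condition 4 implies $\nabla_\theta F_{\theta^*}(q(x)\mid x)=0$. Integrating along the segment from $\theta^*$ to $\theta$ gives
$$0\le\tau-F_\theta(q(x)\mid x)\lesssim\rho^2,\qquad\mathbb E\big[\tau-F_\theta(q(X)\mid X)\big]\gtrsim\rho^2.\tag{7}$$
Hence $|q_\theta-q|\lesssim\rho^2$ and $J(G_\theta)-J^*\lesssim\rho^2$. In particular, we may assume that $\eta$ is below a small constant.

We choose the grid and bandwidth as follows.

- If $k\le k_n/a$, subdivide the cells if necessary so that $k_n\le k\lesssim k_n$. This does not increase the approximation error. Take $b=n^{-1/(2\beta+1)}$.
- Otherwise, take $b^2=Ak/(n\log n)$, with a large constant $A$ chosen in Step 3.

In both cases $Nb^2\lesssim1$ and $k\ge n^{1/3}$. It suffices to prove $\mathbb E|\hat\theta-\theta^*|^2\lesssim\delta^2$, where $\delta=b^\beta+\eta$. The sample is too short with exponentially small probability, so we may treat the batches as independent Poisson processes.

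*Step 1: one cell.* Let $\omega^\circ\cdot\varphi$ be the $L^2$ projection of $q$ on $Q$. Let $\eta_Q$ be its error under normalized Lebesgue measure. Then $|\omega^\circ|\lesssim1$ and $k^{-1}\sum_Q\eta_Q^2\le\eta^2$. Define
$$\Gamma(\omega)=-\int\nabla_\theta F_\theta(\omega\cdot\varphi(x)\mid x)\,d\mu_Q,\qquad\Gamma_Q^*=-\int\nabla_\theta F_\theta(q(x)\mid x)\,d\mu_Q.$$
Note that $|\Gamma_Q^*|\lesssim\rho$.

On $\Omega$, the matrix $\nabla\Psi=\int\varphi\varphi^\top\partial_tF_\theta\,d\mu_Q$ has eigenvalues bounded above and below. Thus $\Psi$ is bi-Lipschitz there. If $\bar\omega$ minimizes $|\Psi|$ on $\Omega$, then
$$|\Psi(\omega)|\ge\tfrac12|\Psi(\omega)-\Psi(\bar\omega)|\gtrsim|\omega-\bar\omega|.\tag{8}$$
The mean value theorem between $\omega\cdot\varphi(x)$ and $q_\theta(x)$ also gives
$$\Psi(\omega)=M_\omega(\omega-\omega^\circ)+O(\eta_Q+\rho^2),\tag{9}$$
with $M_\omega$ uniformly positive definite. Since $\nabla_\theta F_\theta$ is Lipschitz in $t$, it follows that
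$$|\Gamma(\omega)-\Gamma_Q^*|\lesssim|\Psi(\omega)|+\eta_Q+\rho^2.\tag{10}$$

If $\eta_Q+\rho^2$ is below a small constant, then $\Psi$ has a zero in $\{\chi=1\}$. Indeed, $\omega^\circ\cdot\varphi$ is uniformly Lipschitz in the rescaled coordinates and close in $L^2$ to an $I_0$-valued function. It is therefore uniformly close to $I_0$, and a ball of fixed radius about $\omega^\circ$ lies in $\{\chi=1\}$. By (9), $\Psi$ points outward on the boundary of this ball, so it vanishes inside.

*Step 2: the mean.* For a Poisson process with finite intensity $\mu$ and a bounded complex function $g$, we have $\mathbb E\prod_z(1+g(z))=\exp\int g\,d\mu$. This gives $\mathbb EU(\omega)=b^{-D}K(\Psi(\omega)/b)$.

For bounded measurable $w$ supported in $\operatorname{int}I$,
$$\mathbb E\big[w(G_\theta)\nabla_\theta G_\theta\mid X=x\big]=-\int w(t)\,\nabla_\theta F_\theta(t\mid x)\,dt.\tag{11}$$
For continuous $w$, this follows by differentiating $\mathbb E[\int_{G_\theta}^\infty w\mid X=x]=\int w(t)F_\theta(t\mid x)\,dt$. The general case follows because both sides integrate $w$ against finite vector measures.

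By (11) and the definition of $W$,
$$\mathbb E[Z_Q\mid\Pi]=\int\chi U\Gamma\,d\omega.\tag{12}$$
Taking expectations and substituting $u=\Psi(\omega)$ yields
$$\mathbb EZ_Q=\int b^{-D}K(u/b)\,V(u)\,du,\qquad V=\frac{\chi\Gamma}{\det\nabla\Psi}\circ\Psi^{-1}.$$
The support of $V$ stays a fixed distance from the boundary of $\Psi(\Omega)$. Since $\Psi$ is bounded in $C^{\beta+1}$ and $\Gamma$ in $C^\beta$, the extension of $V$ by zero is bounded in $C^\beta(\mathbb R^D)$. The vanishing moments of $K$ give $\mathbb EZ_Q=V(0)+O(b^\beta)$.

We deduce that, for some scalar $\lambda_Q\asymp1$,
$$\mathbb EZ_Q=\lambda_Q\Gamma_Q^*+O(b^\beta+\eta_Q+\rho^2).$$
When $\eta_Q+\rho^2$ is small, apply (10) at the zero of $\Psi$ and take $\lambda_Q=1/\det\nabla\Psi$ there. Otherwise take $\lambda_Q=1$, since $V(0)$ and $\Gamma_Q^*$ are bounded.

By condition 4, the numbers $\langle\Gamma_Q^*,\theta-\theta^*\rangle$ are nonnegative and have average at least $\rho^2/L$. There is thus a constant $\rho_0>0$ such that
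$$c\rho-C\delta\le|\mathbb EZ(\theta)|\le C(\rho+\delta)\qquad\text{for }\rho\le\rho_0.\tag{13}$$

*Step 3: the variance.* Put $\Sigma=\int\psi_\omega\psi_\omega^\top d\mu_Q$, which is bounded. The Poisson identity gives
$$\mathbb EU(\omega)^2=b^{-2D}\iint\hat K(\xi)\hat K(\xi')\exp\Big(\frac{i(\xi+\xi')\cdot\Psi(\omega)}b-\frac{\xi^\top\Sigma\xi'}{Nb^2}\Big)\,d\xi\,d\xi'.$$
Integrate by parts $2D+4$ times in $\xi$, and absorb the powers of $1/(Nb^2)$ into the exponential. Writing $\|\cdot\|_2$ for the root mean square, we obtain
$$\|U(\omega)\|_2\lesssim Hb^{-D}\big(1+|\Psi(\omega)|/b\big)^{-D-2},\qquad H=e^{C/(Nb^2)}.\tag{14}$$

By (8) and Minkowski's inequality, $\sup_t\|W(x,t)\|_2\lesssim H/b$ and $\int\|W(x,t)\|_2\,dt\lesssim H$. Let $\operatorname{Var}$ denote the trace of the covariance. Since $|\nabla_\theta G_\theta|$ and $\partial_tF_\theta$ are bounded on the support of the window,
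$$\mathbb E\operatorname{Var}(Z_Q\mid\Pi)=\frac1N\,\mathbb E\int|\nabla_\theta G_\theta|^2\,W(x,G_\theta)^2\,d\mu_Q\lesssim\frac{H^2}{Nb}.$$
Equations (8), (10), (12) and (14) also give $\|\mathbb E[Z_Q\mid\Pi]\|_2\lesssim H(b+\eta_Q+\rho)$. The cells are independent and $b^2\lesssim1/N$, so
$$\operatorname{Var}Z(\theta)\lesssim H^2\Big(\frac1{nb}+\frac{\eta^2+\rho^2}k\Big).$$

For the first bandwidth, $H\lesssim1$ and $1/(nb)=b^{2\beta}$. For the second, $nb^{2\beta+1}\ge(An^a/\log n)^{\beta+1/2}\ge n^a$. In that case $H^2=n^{O(1/A)}$, and we choose $A$ so that $H^2\le n^{\min(a,1/6)}$. In both cases,
$$\operatorname{Var}Z(\theta)\lesssim\delta^2+n^{-1/6}\rho^2.\tag{15}$$

*Step 4: the pilot.* Fix a small constant $\varepsilon$ and assume $\eta\le\varepsilon$. Split each cell into a fixed, sufficiently large number of equal subcubes $Q'$. The projections in Step 1 are uniformly Lipschitz after rescaling. There are therefore constants $\bar q_{Q'}\in I_0$ for which the average of $\mathbb E[|q(X)-\bar q_{Q'}|\mid X\in Q']$ is $O(\varepsilon)$.

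Let $q_{Q'}(\theta)\in I_0$ be the $\tau$-quantile of $G_\theta$ given $X\in Q'$. The difference $q_{Q'}(\theta)-\bar q_{Q'}$ equals $\mathbb E[\tau-F_\theta(\bar q_{Q'}\mid X)\mid X\in Q']$ times a factor in $[1/L,L]$. By (7), its average over $Q'$ lies between $c\rho^2-C\varepsilon$ and $C\rho^2+C\varepsilon$.

Let $\tilde\theta$ minimize the average of the corresponding empirical quantiles over a fixed $\varepsilon$-net of $\Theta$. Each subcube has expected sample size at least a positive power of $n$. Chernoff bounds and a union bound show that all these quantiles are accurate to within $\varepsilon$ with probability $1-O(1/n)$. On that event, $|\tilde\theta-\theta^*|^2\lesssim\varepsilon$. Choose $\varepsilon$ so that $|\tilde\theta-\theta^*|\le\rho_0/4$.

*Step 5: selection.* When the pilot is accurate, every candidate has $\rho\le\rho_0$. The candidates also include a fixed net point $\theta^\circ$ within $\delta$ of $\theta^*$.

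Let $z$ exceed a large constant. If $|\hat\theta-\theta^*|\ge z\delta$, then one of the following events occurs:

- the median at $\theta^\circ$ exceeds $cz\delta/4$;
- the median is at most $c\rho/4$ at some net point with $z\delta\le\rho\le\rho_0$.

Either event requires deviations in $3r+6$ of the $T$ independent copies. By (13), (15) and Chebyshev's inequality,
$$\mathbb P\big(|\hat\theta-\theta^*|\ge z\delta\big)\lesssim\frac1n+z^{-6r-12}+\sum_{\theta:\ \rho\ge z\delta}\Big(\frac{\delta^2}{\rho^2}+n^{-1/6}\Big)^{3r+6}.$$
The net has $O(z^r)$ points within $z\delta$ of $\theta^*$. It has $O(n^{r/2})$ points in total, since $\delta\ge n^{-1/2}$. The right side is therefore $O(z^{-3}+n^{-1})$. Integrating over the bounded range of distances gives $\mathbb E|\hat\theta-\theta^*|^2\lesssim\delta^2$. ∎

**The upper bound in Remark 3.4.** If $q$ is known, take $b=n^{-1/(2\beta+1)}$ and $W(x,t)=b^{-1}K_1((t-q(x))/b)$, where $K_1$ is a bounded, compactly supported kernel of order $\lceil\beta\rceil$. By (11), $\mathbb EZ=-\mathbb E\nabla_\theta F_\theta(q(X)\mid X)+O(b^\beta)$, and $\operatorname{Var}Z\lesssim1/(nb)$. Step 5 then applies on all of $\Theta$, with $\delta=b^\beta$ and no pilot. ∎

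### A.4 Proof of Theorem 3.3

Take $m=\lceil s\rceil$.

*Upper bound.* We use the Bramble–Hilbert estimate, including fractional orders (Dupont and Scott, 1980). It states that the $L^2$ distance from $q$ to the piecewise polynomials of degree $m$ on a grid of side $1/\ell$ is at most $C\ell^{-s}\|q\|_{H^s}$. Thus $\mathcal P^s\subset\mathcal P_{k,\eta}$ with $\eta\asymp k^{-s/p}$.

If $s\ge\beta p/(2\beta-1)$, choose $k\asymp k_n$, so that $\eta^2\lesssim n^{-2\beta/(2\beta+1)}$. Otherwise choose $k\asymp(n\log n)^{\beta p/(2s+\beta p)}$. This exponent lies strictly between $(2\beta-1)/(2\beta+1)$ and one. In both cases, Theorem 3.2 applies with a small $a$ and gives the stated bound.

*Lower bound.* Use (3) with $\ell=\lceil(n\log n)^{1/(2s+p)}\rceil$ and $a=s/(2s+p)$. The splines have bounded overlap, and their weak derivatives of order $j\le m$ are $O(\ell^j)$. Hence
$$\mathbb E\|u-1\|_{L^2}^2\lesssim b^2,\qquad\mathbb E\|u-1\|_{H^m}^2\lesssim b^2\ell^{2m}.$$
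The interpolation inequality $\|\cdot\|_{H^s}\lesssim\|\cdot\|_{L^2}^{1-s/m}\|\cdot\|_{H^m}^{s/m}$ and Hölder's inequality give
$$\mathbb E\|u-1\|_{H^s}^2\lesssim b^2\ell^{2s}\lesssim c_2.$$

For small $c_2$ and $L\ge3$, the event $\|q\|_{H^s}\le L$ has prior probability at least $0.9$. Conditioning on it changes each law in Proposition 4.4 by at most $0.1$ in total variation. Lemma 4.2 then gives risk $\gtrsim b^{2\beta}\asymp(n\log n)^{-2\beta s/(2s+p)}$. The constant-threshold construction in Appendix A.2 supplies the first term. ∎
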